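# On Data-Driven Optimal Control with Exact Chance Constraints and Nearly Sharp Rates for Polynomial Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic fundamental lemma of Pan, Ou and Faulwasser turns a finite-horizon, chance-constrained linear-quadratic problem into a finite-dimensional problem built from recorded input-disturbance-output data. Their equivalence theorem assumes that a mean-variance surrogate of the chance constraints is exact. We drop this assumption and compare with the optimum over all causal inputs. We treat controllable and observable linear systems, closed semialgebraic constraint sets, and uncertainty that is polynomial in independent normal, Gamma or Beta variables with bounded densities. We require a calmness condition, which holds for almost all feasible boxes and risk levels. The data-driven problem of polynomial chaos degree $d$ keeps the exact chance constraints and is in general nonconvex. We prove that it is feasible for large $d$ and that its optimality gap is $O(d^{-1/2}\log^\kappa d)$, or $O(d^{-1}\log^\kappa d)$ if all variables are bounded. The constants depend on the instance, including its horizon and dimensions. Both exponents of $d$ are optimal, so in general no finite degree is exact. A modified basis attains the second rate for all these laws. On a Gaussian family of problems, no basis of the same size chosen in advance improves on it by more than logarithmic factors.

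## I. INTRODUCTION

The fundamental lemma of Willems et al. [1] describes the trajectories of a controllable Linear Time-Invariant (LTI) system by a Hankel matrix of data. Pan, Ou and Faulwasser [2] observed that the same matrix describes the coefficients of a Polynomial Chaos Expansion (PCE) of a stochastic trajectory. Their main theorem [2, Theorem 1] identifies the solutions of a chance-constrained Optimal Control Problem (OCP) with those of a finite-dimensional data-driven problem. It assumes that the constraint sets are boxes and that a mean-variance surrogate of the chance constraints is exact.

The second assumption is restrictive even for Gaussian disturbances. The OCP ranges over all causal inputs, and nonlinear feedback produces non-Gaussian trajectories, whose violation probabilities are not determined by two moments.

Later work has developed the behavioral foundations [3], [4] and reduced the need for disturbance data [5]. Exact reformulations and tractable schemes for chance constraints are available with affine policies or Gaussian predictions [6]–[9]. The PCE error bounds in [10] concern problems without constraints. Beyond affine policies, Bampou and Kuhn [11] use polynomial decision rules and bound their loss a posteriori, and Andrieu et al. [12] discretize decisions under dynamic chance constraints. Model-based dynamic programming with multipliers is studied in [13], [14]. We know of no earlier convergence rate for PCE towards the chance-constrained optimum over all causal inputs.

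The contributions of this paper are the following. 1) We replace the exactness assumption of [2] by calmness, which is generic for boxes, and we allow closed semialgebraic sets. For normal, Gamma and Beta uncertainty with bounded densities, we bound the gap of the data-driven problem and recover the optimal trajectories as limits (Theorem 1). 2) We show that the rates are sharp up to logarithms. In particular, the exact equivalence of [2] cannot hold for general calm problems. 3) We give a basis that squares the Hermite and Laguerre rates, and prove it nearly optimal among all fixed bases on a Gaussian family (Theorem 2).

The difficulty is that optimal inputs jump and hold outputs exactly on the boundary of the constraint set, and that the noise need not smooth every state direction. We therefore do not estimate the PCE tail of an optimal input. We construct a nearly optimal input of small semialgebraic complexity and approximate that instead.

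Section II states the problem. Section III develops the approximation, and Section IV contains the main results. Section V gives examples and Section VI concludes. Longer proofs are in the appendices.

*Notation.* We write $|\cdot|$ for the maximum norm, which also defines all distances, $\|\cdot\|$ for the Euclidean norm, and $\|x\|_Q^2\doteq x^\top Qx$. The relation $a\lesssim b$ means $a\le cb$, and $\mathrm{poly}(a,b)$ denotes a bound $c(2+a+b)^c$. Here $c$ depends only on the fixed dimensions and problem data.

## II. PROBLEM STATEMENT & PRELIMINARIES

### A. Chance-Constrained Optimal Control

Fix a horizon $N\ge2$ and consider

$$X_{k+1}=AX_k+BU_k+EW_k,\qquad Y_k=CX_k+DU_k,\qquad X_0=X_{\rm ini}.\tag{1}$$

**Assumption 1 (Germs).** The scalar components of the random vectors $\xi_0,\dots,\xi_N$, called germs, are independent. Each is standard normal, Gamma with unit scale, or Beta on $[-1,1]$, with shape parameters at least one. Only $\xi_0$ may be empty. The past trajectory $(U,W,Y)_{[-T_{\rm ini},-1]}$ of (1), which ends in the state $X_{\rm ini}$, is polynomial in $\xi_0$. Each $W_k$ is polynomial in $\xi_{[0,k+1]}$. All degrees are at most $d_0$. □

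These are the laws of [2, Table I] that have bounded densities, including the uniform law. An input is *causal* if $U_k\in\mathcal L^2$ is measurable with respect to $\mathcal F_k\doteq\sigma(\xi_{[0,k]})$. This is the information pattern of the PCE problems in [2].

**Problem 1 (Stochastic OCP).** Let $Q\succeq0$, $R\succ0$ and $\varepsilon_u,\varepsilon_y\in(0,1)$, and let $\mathbb U,\mathbb Y$ be closed semialgebraic sets. Over all causal inputs, minimize

$$J\doteq\sum_{k=0}^{N-1}\mathbb E\big[\|Y_k\|_Q^2+\|U_k\|_R^2\big]$$

subject to (1) and

$$\mathbb P[U_k\notin\mathbb U]\le\varepsilon_u,\qquad \mathbb P[Y_k\notin\mathbb Y]\le\varepsilon_y,\qquad 0\le k<N.\tag{2}$$

The infimum is denoted by $J^\star$. □

For a set $\mathbb Z$, let $\mathbb Z^t$ consist of the points whose closed $t$-neighborhood lies in $\mathbb Z$. Let $J^\star(t)$ be the infimum for the data $\mathbb U^t,\mathbb Y^t,\varepsilon_u-t,\varepsilon_y-t$.

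**Definition 1 (Calmness).** Problem 1 is *calm* if $J^\star<\infty$ and there are $c_0>0$ and $t_0\in(0,1]$ with $J^\star(t)\le J^\star+c_0t$ for all $t\in(0,t_0]$. □

This is a one-sided variant of Clarke's notion [15]. The idea of proving genericity through monotonicity also comes from there.

### B. Primer on Hankel Representations

**Assumption 2 (Data).** The pair $(A,[B\ E])$ is controllable, $(A,C)$ is observable, and $T_{\rm ini}$ exceeds the system lag. A realization $(u,w,y)_{[0,T-1]}$ of (1) is recorded, and the Hankel matrix of $(u,w)$ of depth $n_x+T_{\rm ini}+N$ has full row rank. □

Let $\mathcal H$ stack the Hankel matrices of $u$, $w$ and $y$ of depth $T_{\rm ini}+N$.

**Lemma 1 (Fundamental lemma [1], [2]).** Under Assumption 2, a deterministic triple $(\tilde u,\tilde w,\tilde y)$ of length $T_{\rm ini}+N$ is a trajectory of (1), for some initial state, if and only if it lies in the column space of $\mathcal H$. □

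By observability, the first $T_{\rm ini}$ samples determine the following state linearly. In particular, $X_{\rm ini}$ is polynomial in $\xi_0$. Both assumptions are in force from now on.

## III. APPROXIMATION OF CAUSAL INPUTS

### A. Two Chaos Bases

For each germ $\xi$ we choose orthonormal functions $\psi^0=1,\psi^1,\dots$ in one of two ways.

- The *classical* basis orthonormalizes $1,\xi,\xi^2,\dots$, which gives Hermite, Laguerre or Jacobi polynomials.
- The *compactified* basis does the same for Beta germs. For normal and Gamma germs it orthonormalizes $1,\xi,\dots,\xi^{d_0},\zeta,\zeta^2,\dots$, where $\zeta\doteq\xi/(1+|\xi|)$.

Algebraic maps of this kind are familiar from spectral methods [16]. For a multi-index $j$, let $\phi^j$ be the product over all germs of the functions $\psi^{j_\iota}$. These products form a complete orthonormal system. Let $\mathcal P_d$ be the span of those with $\sum_\iota j_\iota\le d$, and set

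$$\delta_d\doteq\begin{cases}d^{-1/2}&\text{for the classical basis with a normal or Gamma germ,}\\ d^{-1}&\text{otherwise.}\end{cases}$$

### B. Reduction to Bounded Inputs

List the $2N$ constraints (2) as $\mathbb P[Z_i\notin\mathbb Z_i]\le\varepsilon_i$.

**Lemma 2 (Normal form).** There is an affine bijection $U\mapsto V$ of the causal inputs such that

$$J=J_0+\mathbb E\|V\|^2,\qquad Z_i=z_i(\xi_{[0,N-1]})+K_iV.$$

Here $J_0\ge0$, the $K_i$ are matrices, and the $z_i$ are polynomials of degree at most $d_0$. For $d\ge d_0$, the bijection and its inverse preserve membership in $\mathcal P_d$. □

*Proof.* Eliminating the states gives $J=\mathbb E[U^\top HU+2U^\top h(\xi)]+\text{const}$, with $H\succ0$ and $h$ of degree at most $d_0$. Factor $H=\Gamma^\top\Gamma$ with $\Gamma$ lower triangular, and put

$$V_k\doteq(\Gamma U)_k+\mathbb E[(\Gamma^{-\top}h)_k\mid\mathcal F_k].$$

By independence, the conditional expectation is a polynomial of degree at most $d_0$. Completing the squares proves the claim, and $J_0$ is the cost of $V=0$. ∎

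**Lemma 3 (Bounded inputs).** If Problem 1 is calm, there is $M\ge1$ such that for every $t\in(0,t_0]$ some causal $V$ satisfies

$$|V|\le M,\qquad J(V)\le J^\star+(c_0+1)t,\qquad \mathbb P[Z_i(V)\notin\mathbb Z_i^t]\le\varepsilon_i-t/2\quad\text{for all }i.\quad\square$$

*Proof.* Take $V$ feasible for the tightened problem, with cost at most $J^\star+(c_0+1)t$. Choose $M^2>J^\star+2N(c_0+1)$. We claim that $\mathbb P[|V_k|>M]\le t/(2N)$.

If $\mathcal F_k$ is trivial, the cost bound gives $|V_k|\le M$. Otherwise $\mathcal F_k$ is atomless. If the claim failed, we could set $V_k=0$ on an $\mathcal F_k$-measurable subset of $\{|V_k|>M\}$ of probability $t/(2N)$. The result would be feasible in Problem 1, with cost at most $J^\star+(c_0+1)t-M^2t/(2N)<J^\star$. This is impossible.

Now set each $V_k$ to zero where $|V_k|>M$. This does not raise the cost and changes $V$ with probability at most $t/2$. ∎

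### C. Semialgebraic and Polynomial Inputs

A *sign cell* of a family of polynomials is a set on which each of them has a prescribed sign in $\{-,0,+\}$. A set has *complexity* at most $\beta$ if it is a union of sign cells of at most $\beta$ polynomials of degree at most $\beta$. The complexity of a function is that of its graph. Coefficients are unrestricted.

**Proposition 1 (Inputs of small complexity).** Let $\eta>0$ be small enough, let $t\in(0,1]$ be such that all $\mathbb Z_i^t$ are nonempty, and let $V$ be causal with $|V|\le M$. Then there is a causal $V'$ with $|V'|\le M$ such that:

1. Each $V_k'$ is a function of $\xi_{[0,k]}$ of complexity $\mathrm{poly}(\log\frac1\eta)$, and it vanishes for $|\xi_{[0,k]}|>\log^2\frac1\eta$.
2. For all $i$,
$$\mathbb E\|V'\|^2\le\mathbb E\|V\|^2+O(\eta),\qquad \mathbb P[\mathrm{dist}(Z_i(V'),\mathbb Z_i^t)\ge\eta]\le\mathbb P[Z_i(V)\notin\mathbb Z_i^t]+O(\eta).$$

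The constants do not depend on $\eta$, $t$ or $V$. □

The proof is in Appendix B. The input $V'$ need not be close to $V$; only its performance is comparable.

**Proposition 2 (Chaos approximation).** Let $f$ be a scalar function of $\xi_{[0,k]}$ of complexity $\mathrm{poly}(\log d)$, with $|f|\le M$, that vanishes for $|\xi_{[0,k]}|>\log^2d$. For large $d$ there is an $\mathcal F_k$-measurable $p\in\mathcal P_d$ with

$$\mathbb E|p-f|+\mathbb E|p-f|^2+\mathbb P[|p-f|>1/d]\le\delta_d\,\mathrm{poly}(\log d).$$

The bound is uniform over all $f$ that obey the given complexity bound. □

The proof is in Appendix C.

## IV. DATA-DRIVEN OPTIMAL CONTROL

### A. The Problem in PCE Coefficients

**Problem 2 (Data-driven OCP of order $d\ge d_0$).** For each $\phi^j\in\mathcal P_d$, take variables $\mathsf g^j,\mathsf u^j,\mathsf y^j$. Minimize

$$\sum_j\sum_{k=0}^{N-1}\|\mathsf y_k^j\|_Q^2+\|\mathsf u_k^j\|_R^2$$

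subject to the following constraints.

- (a) $\mathcal H\mathsf g^j=(\mathsf u^j,\mathsf w^j,\mathsf y^j)_{[-T_{\rm ini},N-1]}$, where $\mathsf w_k^j\doteq\mathbb E[W_k\phi^j]$.
- (b) For $k<0$, $\mathsf u_k^j=\mathbb E[U_k\phi^j]$ and $\mathsf y_k^j=\mathbb E[Y_k\phi^j]$.
- (c) For $k\ge0$, $\mathsf u_k^j=0$ whenever $\phi^j$ depends on $\xi_{[k+1,N]}$.
- (d) The pair $\Psi(\mathsf u,\mathsf y)\doteq\sum_j(\mathsf u^j,\mathsf y^j)_{[0,N-1]}\phi^j$ satisfies (2).

The infimum is denoted by $J_d$. □

Problem 2 is finite-dimensional and does not involve the system matrices. It differs from [2, Problem 3] in using a larger basis and the exact probabilities in (d).

### B. Equivalence of the OCPs

Call $(U,Y)$ a *$t$-solution of order $d$* if it is the image under $\Psi$ of a point satisfying (a)–(c), its cost is at most $J_d+t$, and $\mathbb P[\mathrm{dist}(Z_i,\mathbb Z_i)>t]\le\varepsilon_i+t$ for all $i$.

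**Theorem 1 (Equivalence with exact chance constraints).** Let Assumptions 1 and 2 hold, and use either basis.

(i) For $d\ge d_0$, the map $\Psi$ preserves cost and sends the feasible set of Problem 2 onto the set of feasible trajectories of Problem 1 with components in $\mathcal P_d$.

(ii) If Problem 1 is calm, there are $c,\kappa,d_1$ such that for all $d\ge d_1$ Problem 2 has a minimizer and

$$0\le J_d-J^\star\le c\,\delta_d\log^\kappa d.\tag{3}$$

(iii) If Problem 1 is calm, then $(U,Y)$ is optimal in it if and only if it is the $\mathcal L^2$ limit of $t_d$-solutions of order $d$ for some sequence $t_d\to0$.

(iv) Let $\mathbb U,\mathbb Y$ be boxes and fix all other data. For Lebesgue-almost every choice of the box bounds and of $(\varepsilon_u,\varepsilon_y)$, Problem 1 is either infeasible or calm. □

The proof is in Appendix D. Part (i) is the argument of [2] applied at every degree. Parts (ii)–(iv) take the place of [2, Theorem 1(ii)].

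**Remark 1 (Uniformity).** The constants in (3) depend only on $N$, $d_0$, the dimensions, the germ laws, the complexity of $\mathbb U$ and $\mathbb Y$, and upper bounds for $J^\star$, $c_0$, $1/t_0$ and the coefficients of $z_i,K_i$. They are not claimed to be moderate. □

### C. Limits of Finite Bases

**Theorem 2 (Lower bounds).**

(i) For each law in Assumption 1 there is a calm instance with $N=2$, box constraints and scalar disturbances of that law, for which the classical basis gives $J_d-J^\star\gtrsim\delta_d$.

(ii) For each $n\ge1$ there is a compact family of calm instances with $N=2$, box constraints, deterministic $X_{\rm ini}$ and $W_0=\xi_1\sim\mathcal N(0,I_n)$ that has the following two properties.

- For every $L$-dimensional subspace of $\mathcal L^2(\mathcal F_1)$, there is an instance in which all feasible inputs with $U_1$ in that subspace satisfy $J-J^\star\gtrsim L^{-1/n}$.
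- For large $L$, the compactified basis with at most $L$ functions of $\xi_1$ achieves $J_d-J^\star\le L^{-1/n}\mathrm{poly}(\log L)$ on the whole family. □

The proof is in Appendix E. Part (ii) matters in the data-driven setting, where the basis is chosen without knowing the system.

## V. EXAMPLES

**Example 1 (An optimal input with a jump).** Let $N=2$, $Q=0$, $R=1$, let $\xi_0$ be empty, and consider

$$X_{k+1}=a^\top W_k,\qquad Y_k=(X_k,\ X_k+U_k),\qquad W_k=\xi_{k+1}.$$

Assume that $S\doteq a^\top\xi_1$ has one of the laws of Assumption 1. Choose $y_-<y_+<b<b_*<\bar b$, with $b$ and $b_*$ interior to the support of $S$. Put

$$\mathbb Y=[b,\bar b]\times[y_-,y_+],\qquad \varepsilon_y=1-\mathbb P[b\le S\le b_*],\qquad X_{\rm ini}=x\in(b,\bar b).$$

Let the interval $\mathbb U$ contain $[y_+-\bar b,0]$ in its interior, and let $\varepsilon_u$ be arbitrary.

The two stages decouple, and $U_0=y_+-x$ is optimal. For the second stage, put $\lambda\doteq(b_*-y_+)^2$ and

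$$\Lambda(w,u)\doteq u^2+\lambda\,\mathbf 1[(w,w+u)\notin\mathbb Y].$$

A minimizer over $u$ is

$$u^\star(w)=-(w-y_+)\,\mathbf 1[b\le w\le b_*].$$

The input $u^\star(S)$ is feasible and has output risk exactly $\varepsilon_y$. Hence it is optimal, and every feasible input satisfies

$$J-J^\star\ge\mathbb E\,e(S,U_1),\qquad e(w,u)\doteq\Lambda(w,u)-\Lambda(w,u^\star(w)).\tag{4}$$

For any fixed $b_1\in(b,b_*)$ we have

$$e(w,u)\ge(|u|-\sqrt\lambda)_+^2\ \text{ for all }w,\qquad e(w,u)\gtrsim(u-u^\star(w))^2\ \text{ for }w\le b_1.\tag{5}$$

The first bound follows from $\Lambda(w,u^\star(w))\le\lambda$. For the second, $e=u^2$ if $w<b$. Let $b\le w\le b_1$. If the constraint is met, then $u\le u^\star<0$, so $e=u^2-(u^\star)^2\ge(u-u^\star)^2$. If it is violated, then $e\ge u^2+\lambda-(b_1-y_+)^2\gtrsim u^2+\lambda$.

The instance is calm. Indeed, for a large constant $c_1$ and small $t$, the inputs

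$$U_0=y_+-t-x,\qquad U_1=(y_+-t-S)\,\mathbf 1[b+t\le S\le b_*+c_1t]$$

are feasible in the tightened problem and cost $J^\star+O(t)$. Here we use that the density of $S$ is bounded, and is bounded below near $b_*$. □

**Example 2 (Calmness cannot simply be dropped).** Keep the state equation and the cost, with $S$ uniform on $[-1,1]$ and $X_{\rm ini}=0$. Take $Y_k=(X_k,U_k)$, $\mathbb U=[0,1]$, $\mathbb Y=[-2,2]\times[1,2]$ and $\varepsilon_u=\varepsilon_y=1/4$.

Feasibility forces $U_0=1$ and $\mathbb P[U_1=1]\ge1/2$. A feasible polynomial $U_1$ is therefore identically one, so $J_d=2$ for all $d$. However, the indicator of an event of probability $3/4$ is feasible, so $J^\star\le7/4$. □

## VI. CONCLUSIONS AND OUTLOOK

For calm problems under Assumptions 1 and 2, the data-driven PCE formulation converges to the optimum over all causal inputs while satisfying the original chance constraints. We have determined the worst-case rate up to logarithmic factors.

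Three questions remain: 1) whether the logarithms can be removed, 2) how the constants must grow with the horizon, and 3) how to solve the nonconvex Problem 2 efficiently. Like [2, Theorem 1], our results use recorded disturbances and known germ laws.

## APPENDICES

### A. Semialgebraic Tools

The number of variables is fixed throughout. We use three published facts.

**(F1)** [17] A family of $\beta$ polynomials of degree at most $\beta$ has $\mathrm{poly}(\beta)$ nonempty sign cells. A first-order formula in such polynomials, with a bounded number of free and quantified variables, defines a set of complexity $\mathrm{poly}(\beta)$.

**(F2)** (Cylindrical decomposition [17].) If a set of complexity $\beta$ in $\mathbb R^n\times\mathbb R$ has finite fibres, then each fibre has $\mathrm{poly}(\beta)$ points, and the $i$-th smallest is a function of complexity $\mathrm{poly}(\beta)$. A set of complexity $\beta$ with nonempty bounded fibres, of any fixed dimension, has a selection of complexity $\mathrm{poly}(\beta)$.

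**(F3)** [18, Theorem 1.1] For $\rho\le1$, the points of $[0,1]^n$ within distance $\rho$ of the zeros of a nonzero polynomial of degree at most $\beta$ have volume at most $\mathrm{poly}(\beta)\rho$.

A function is *piecewise polynomial of size $\beta$* if it equals a polynomial of degree at most $\beta$ on each sign cell of at most $\beta$ polynomials of degree at most $\beta$. By (F1), a sum of $\mathrm{poly}(\beta)$ such functions has size $\mathrm{poly}(\beta)$.

The next two lemmas are auxiliary. Splitting at zeros of derivatives and refining dyadically are ideas from the theory of smooth parametrizations; see Yomdin [19] and Binyamini and Novikov [20]. We prove the versions that we need.

**Lemma 4 (Piecewise polynomial approximation).** Let $f:[0,1]^n\to[-1,1]$ have complexity $\beta$, and let $m\ge1$ be an integer. There is a piecewise polynomial $g:[0,1]^n\to[-1,1]$ of size $\mathrm{poly}(\beta,m)$ with $\|f-g\|_{L^1}\le2^{-m}$. □

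*Proof.* We use induction on $n$, the case $n=0$ being trivial. Write the argument as $(x,z)$ with $z\in[0,1]$.

*Step 1: derivative bounds.* Close the family of polynomials $P(x,z,y)$ defining the graph under $\partial_y$. At each point of the graph, some member satisfies $P=0\ne P_y$. Otherwise all signs would be locally constant in $y$, which is impossible for a graph.

For each $P$, put $\mathcal D\doteq P_y\partial_z-P_z\partial_y$ and

$$Q_1\doteq-P_z,\qquad Q_{j+1}\doteq P_y\,\mathcal DQ_j-(2j-1)Q_j\,\mathcal DP_y.$$

Then $\deg Q_j\le2j\beta$. Along a continuous branch with $P=0\ne P_y$, implicit differentiation gives $\partial_z^jf=Q_j/P_y^{2j-1}$. Add all $Q_m$ and $Q_{m+1}$ to the family.

Let $\Sigma_x$ consist of $0$, $1$, the discontinuities of $f(x,\cdot)$, and the points where the sign of some member along the graph is not locally constant in $z$. This set is finite. By (F1) and (F2), it is listed by $\mathrm{poly}(\beta,m)$ functions $a_i(x)$ of complexity $\mathrm{poly}(\beta,m)$.

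Between consecutive points of $\Sigma_x$, the function $f(x,\cdot)$ is smooth and its derivatives of orders $m$ and $m+1$ have constant signs. Thus $|\partial_z^mf|$ is monotone there. Suppose that $\mathrm{dist}(z,\Sigma_x)>\rho$. Take the $m$-th finite difference with step $\rho/m$ in the direction in which $|\partial_z^mf|$ is nondecreasing. It is at most $2^m$ in modulus, so the mean value theorem gives

$$|\partial_z^mf(x,z)|\le(2m/\rho)^m.\tag{6}$$

*Step 2: interpolation.* Consider the $\mathrm{poly}(\beta,m)$ intervals $[\alpha(x),\alpha(x)+h]$, where

$$h=2^{-j},\qquad\alpha=a_i+lh,\qquad0\le j\le m+5,\qquad|l|\le32,$$

with integers $j$ and $l$. Call one *admissible at $x$* if it lies in $[0,1]$ at distance more than $15h$ from $\Sigma_x$. Every $z$ with $\rho\doteq\mathrm{dist}(z,\Sigma_x)\ge2^{-m}$ lies in an admissible interval: take the nearest $a_i$ and choose $16h<\rho\le32h$.

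On an admissible interval, interpolate $f(x,\cdot)$ at the nodes $\alpha+\nu h/m$, $0\le\nu<m$. By (6), the error is at most $(2m/15)^m/m!\le2^{-m}$. The interpolant is

$$\sum_\nu b_\nu(x)\,l_\nu\Big(\frac{z-\alpha(x)}h\Big),\qquad b_\nu(x)\doteq f(x,\alpha(x)+\nu h/m),\tag{7}$$

where $l_\nu$ are the Lagrange polynomials of the nodes $\nu/m$.

*Step 3: induction.* Set $\alpha$ and $b_\nu$ to zero where the interval is not admissible. They are then bounded by one and have complexity $\mathrm{poly}(\beta,m)$. Expression (7) is $2^{O(m^2)}$-Lipschitz in $(\alpha,b)\in[-1,1]^{m+1}$. By induction, we may replace $\alpha$ and $b_\nu$ by piecewise polynomials of size $\mathrm{poly}(\beta,m)$ and change (7) by at most $2^{-m}$ in $L^1$.

At each $(x,z)$, use the modified expression of the first admissible interval containing $z$, or zero if there is none. Clip the result to $[-1,1]$. This function is piecewise polynomial of size $\mathrm{poly}(\beta,m)$, and its $L^1$ error is at most $\mathrm{poly}(\beta,m)2^{-m}$. Replacing $m$ by a large multiple of $\beta+m$ finishes the proof. ∎

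Consider a family of functions $F$, each with a parameter $s\ge2$. Each is defined on a box of fixed dimension, with side lengths between $1$ and $\mathrm{poly}(s)$. Call the family *regular* if:

- $|F|$ and the Lipschitz constant of $F$ are at most $2^{\mathrm{poly}(s)}$;
- for every $m$, $F$ is everywhere within $2^{-m}$ of a function of complexity $\mathrm{poly}(s,m)$.

**Lemma 5 (Dynamic programming steps).** Regularity is preserved by minimization over one variable. It is also preserved by integration of one variable against the law of a germ conditioned on $[-s^2,s^2]$. □

*Proof.* Both operations preserve bounds and Lipschitz constants. For minimization, take the infimum of the approximant and use (F1).

Let $G(x)\doteq\int F(x,z)\varpi(z)\,dz$, where $\varpi$ is the conditioned density. This density is bounded, and it is uniformly within $2^{-m}$ of a piecewise polynomial of size $\mathrm{poly}(s,m)$. To see this, use Taylor polynomials for the exponential factors. For a positive power of the distance to an endpoint, use zero on an interval of length $2^{-O(m)}$ and Taylor polynomials on the remaining dyadic intervals. Rescale all boxes to unit cubes.

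*Approximation in mean.* For any $m'$, Lemma 4 gives a piecewise polynomial $q$ of size $\mathrm{poly}(s,m')$, bounded by $2^{\mathrm{poly}(s)}$, with $\|F\varpi-q\|_{L^1}\le2^{-m'-1}$. Split each fibre at the roots of those defining polynomials of $q$ that do not vanish identically on it. By (F1) and (F2), $\int q\,dz$ is then a sum of $\mathrm{poly}(s,m')$ functions, each of complexity $\mathrm{poly}(s,m')$ and bounded by $2^{\mathrm{poly}(s)}$. Apply Lemma 4 to each summand and add. We obtain a bounded piecewise polynomial $g$ of size $\mathrm{poly}(s,m')$ with $\|G-g\|_{L^1}\le2^{-m'}$.

*Uniform approximation.* Let $n$ be the dimension of $x$. Choose $\rho=2^{-m-\mathrm{poly}(s)}$ so that $G$ varies by at most $2^{-m}$ over distance $\rho$.

Every superlevel set of $g$ has complexity $\mathrm{poly}(s,m')$. By (F3), there is $\rho'=\rho/\mathrm{poly}(s,m')$ with the following property: for each superlevel set, every cube of side $\rho$ contains a cube of side $\rho'$ that lies inside the set or is disjoint from it.

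The set $\{|G-g|>2^{-m}\}$ has volume at most $2^{m-m'}$. Choose $m'=\mathrm{poly}(s,m)$ so large that this is less than $(\rho')^n$. Then every cube of side $\rho'$ in $[0,1]^n$ contains a point with $|G-g|\le2^{-m}$. Define

$$\tilde g(x)\doteq\sup_{\mathcal C}\ \inf_{\mathcal C}g,$$

where $\mathcal C$ ranges over the cubes of side $\rho'$ in $[0,1]^n$ whose points are all within $\rho$ of $x$.

Each such cube contains a point where $|g-G(x)|\le2^{1-m}$. Hence $\tilde g(x)\le G(x)+2^{1-m}$. Moreover, no such cube is disjoint from $\{g\ge G(x)-2^{1-m}\}$, so one of them lies inside this set. Hence $\tilde g(x)\ge G(x)-2^{1-m}$. By (F1), $\tilde g$ has complexity $\mathrm{poly}(s,m)$. ∎

### B. Proof of Proposition 1

Put $s\doteq\log\frac1\eta$. Let $\mathbb E_s$ denote expectation with every germ conditioned on $[-s^2,s^2]$. The germs remain independent, and the excluded event has probability $O(\eta)$. For $|v|\le M$, define the vector $\ell(\xi,v)\in\mathbb R^{2N+1}$ by

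$$\ell_0\doteq\|v\|^2,\qquad \ell_i\doteq\min\{1,\ \mathrm{dist}(z_i(\xi)+K_iv,\mathbb Z_i^t)/\eta\}.$$

Its size and complexity are bounded independently of $t$ and $\eta$. On the truncated box it is $\mathrm{poly}(s)/\eta$-Lipschitz. Thus the functions $\lambda^\top\ell$ with $\|\lambda\|=1$ form a regular family.

If $\xi_0$ is nonempty, put $k_0\doteq0$. Otherwise put $k_0\doteq1$ and freeze $v_0$ at the deterministic value $V_0$.

*Step 1: one multiplier.* Starting from $F_{N-1}\doteq\lambda^\top\ell$, define for $k=N-1,\dots,k_0$

$$G_k\doteq\min_{|v_k|\le M}F_k,\qquad F_{k-1}\doteq\mathbb E_s[G_k\mid\xi_{[0,k-1]}].$$

In the expectation, the arguments $v_{[0,k-1]}$ are held fixed. The last function $F_{k_0-1}$ is a number. Backward induction gives $F_{k_0-1}\le\lambda^\top\mathbb E_s\ell(\xi,V)$.

A bounded number of applications of Lemma 5 shows that each $F_k$ is within $\eta$ of a function $\tilde F_k$ of complexity $\mathrm{poly}(s)$. By (F2), select $v_k$ with $\tilde F_k<\inf_{v_k}\tilde F_k+\eta$. This choice satisfies $F_k\le G_k+3\eta$. Composing the selections gives a causal input $V^\lambda$ of complexity $\mathrm{poly}(s)$, bounded by $M$, with

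$$\lambda^\top\mathbb E_s\ell(\xi,V^\lambda)\le\lambda^\top\mathbb E_s\ell(\xi,V)+3N\eta.\tag{8}$$

*Step 2: mixing.* Since (8) holds for every unit $\lambda$, separation shows that $\mathbb E_s\ell(\xi,V)$ is within $3N\eta$ of the closed convex hull of the vectors $\mathbb E_s\ell(\xi,V^\lambda)$. By Carathéodory's theorem there are $2N+2$ of these inputs, say $V^a$, and convex weights $\theta_a$ with

$$\Big|\sum_a\theta_a\mathbb E_s\ell(\xi,V^a)-\mathbb E_s\ell(\xi,V)\Big|\le4N\eta.\tag{9}$$

*Step 3: removing the randomization.* We follow the purification idea of Dvoretzky, Wald and Wolfowitz [21]. To control complexity, we use the theorem of Stromquist and Woodall [22]: given $r$ atomless probability measures on a compact interval and $\theta\in[0,1]$, some union of at most $r$ intervals has measure $\theta$ under each of them.

Let $\chi$ be the first germ of $\xi_{k_0}$, and consider the finite atomless measures

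$$\mu_{a,i}(I)\doteq\mathbb E_s\big[\mathbf 1[\chi\in I]\,\ell_i(\xi,V^a)\big].$$

Apply the theorem successively to their normalized restrictions to the part not yet assigned, omitting zero measures. This partitions the range of $\chi$ into sets $I_a$, each a union of boundedly many intervals, such that $I_a$ carries the fraction $\theta_a$ of every one of the measures.

Put $V'\doteq\sum_a\mathbf 1[\chi\in I_a]V^a$. This input is causal, because $\chi$ is known at time $k_0$ and all $V^a$ agree before $k_0$. It has complexity $\mathrm{poly}(s)$, and $\mathbb E_s\ell(\xi,V')$ equals the convex combination in (9).

Extend each $V_k'$ by zero outside the truncated box of $\xi_{[0,k]}$. Passing from $\mathbb E_s$ to $\mathbb E$ changes the expectations of $\ell$ by $O(\eta)$. The claim now follows from

$$\mathbf 1[\mathrm{dist}(Z_i,\mathbb Z_i^t)\ge\eta]\le\ell_i\le\mathbf 1[Z_i\notin\mathbb Z_i^t].\qquad\blacksquare$$

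### C. Proof of Proposition 2

Let $n$ be the number of germs in $\xi_{[0,k]}$. If $n=0$, take $p=f$.

For the compactified basis, use $\zeta$ as the variable of each unbounded germ. It has a bounded density on $[-1,1]$, and the substitution preserves the complexity bound on $f$. For either basis, $\mathcal P_d$ then contains all polynomials of degree at most $d'\doteq\lfloor d/n\rfloor-d_0$ in each variable. Also, $f$ vanishes outside a box $\mathbb B$ with sides $O(\log^2d)$ and probability $1-O(1/d)$.

Lemma 4 gives a piecewise polynomial $g$ of size $\beta=\mathrm{poly}(\log d)$, zero outside $\mathbb B$, with $|g|\le M$ and $\|f-g\|_{L^1}\le d^{-3}$. We include the faces of $\mathbb B$ among its defining polynomials.

*Step 1: smoothing.* Take a real kernel $\Phi$ whose Fourier transform is supported in $[-1,1]^n$ and equals one near zero, and which satisfies $|\Phi(y)|\lesssim e^{-\sqrt{|y|}}$. A product of even Gevrey cutoffs of order $3/2$ gives such a kernel. Convolution with $\Phi$ reproduces all polynomials. Put

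$$h\doteq\delta_d\log d,\qquad g_h(x)\doteq\int g(x-hy)\Phi(y)\,dy,\qquad r\doteq(4\beta+\log^2d)^2.$$

Then $|g_h|\lesssim1$.

Suppose that $x\in\mathbb B$ is farther than $hr$ from the zeros of all nonzero defining polynomials. On the cube of radius $hr$ about $x$, the function $g$ is then a single polynomial $q$. Chebyshev's growth bound along lines through $x$ gives, for $|y|\ge r$,

$$|q(x-hy)|\le M(2|y|/r)^\beta\le Me^{\sqrt{|y|}/2}.$$

The last step uses $\log(2u)\le2\sqrt u$ for $u\ge1$, and $\sqrt r\ge4\beta$. Therefore

$$|g_h(x)-g(x)|=\Big|\int_{|y|>r}(g-q)(x-hy)\Phi(y)\,dy\Big|\lesssim e^{-\sqrt r/4}\lesssim d^{-2}.\tag{10}$$

By (F3) and boundedness of the densities, the remaining points $x$ have probability at most $\delta_d\,\mathrm{poly}(\log d)$.

*Step 2: projection.* For a single variable $X$ and $|\omega|\le1/h$, we claim that $e^{\mathrm i\omega X}$ is within $O(e^{-c\log^2d})$ in $\mathcal L^2$ of the polynomials of degree $d'$, for some $c>0$.

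- If $|X|\le1$, Taylor's remainder is at most $(e|\omega|/d')^{d'}$, and $|\omega|\le d/\log d$.
- If $X$ is normal, the $\mathcal L^2$ norm of the remainder is at most $(e|\omega|/\sqrt{d'})^{d'}$, and $|\omega|\le\sqrt d/\log d$.
- If $X$ is Gamma with shape $\alpha$, use the Laguerre generating function. It shows that the squared moduli of the orthonormal coefficients of $e^{\mathrm i\omega X}$ form a negative binomial distribution, with generating function $u\mapsto(1-\omega^2(u-1))^{-\alpha}$. Markov's inequality with $u=1+h^2/2$ bounds the tail beyond $d'$ by $2^\alpha e^{-d'h^2/3}$, and $h^2=\log^2d/d$.

This proves the claim. Now

$$g_h(x)=(2\pi)^{-n}\int\hat g(\omega)\hat\Phi(h\omega)e^{\mathrm i\omega^\top x}\,d\omega,\qquad|\hat g|\le M\,\mathrm{vol}(\mathbb B).$$

Let $p$ be the orthogonal projection of $g_h$ onto the polynomials of degree at most $d'$ in each variable. By independence, the projection error of $e^{\mathrm i\omega^\top x}$ is at most the sum of the univariate errors. Minkowski's inequality gives

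$$\|p-g_h\|_{\mathcal L^2}\lesssim h^{-n}\mathrm{vol}(\mathbb B)\,e^{-c\log^2d}\lesssim d^{-2}.$$

Finally, split $p-f=(p-g_h)+(g_h-g)+(g-f)$. The last two terms are bounded. Use (10) for the middle term, and Markov's inequality for the probabilities that the outer terms exceed $1/(3d)$. ∎

### D. Proof of Theorem 1

*Part (i).* By Lemma 1, constraint (a) says that each coefficient triple is a trajectory of (1). By (b), its state at time zero is $\mathbb E[X_{\rm ini}\phi^j]$. Since $X_{\rm ini}$ and all $W_k$ have components in $\mathcal P_d$, summation yields a trajectory of (1). Conversely, the coefficients of any such trajectory with components in $\mathcal P_d$ satisfy (a) and (b). Constraint (c) is equivalent to causality, (d) is (2), and the costs agree by Parseval's identity.

*Part (ii).* Part (i) gives $J_d\ge J^\star$. For $t\in(0,t_0]$, take $V$ from Lemma 3. Take $V'$ from Proposition 1 with $\eta=1/d$, and approximate each component of $V'$ by Proposition 2.

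We obtain a causal $V''$ with components in $\mathcal P_d$, and a number $\tau=\delta_d\,\mathrm{poly}(\log d)\ge1/d$ independent of $t$, such that

$$J(V'')\le J^\star+(c_0+1)t+\tau,\qquad\mathbb P[\mathrm{dist}(Z_i(V''),\mathbb Z_i^t)>c_2/d]\le\varepsilon_i-t/2+\tau.$$

Here we used $|p|^2-|f|^2\le2M|p-f|+|p-f|^2$, and $c_2$ depends only on the $K_i$.

Choose $t\doteq\max\{2,c_2\}\tau$, which is at most $t_0$ for large $d$. Every point within $c_2/d\le t$ of $\mathbb Z_i^t$ belongs to $\mathbb Z_i$. Hence $V''$ satisfies (2), and Lemma 2 and part (i) give (3).

The cost is coercive on the finite-dimensional space of inputs. The feasible inputs form a closed set, by Fatou's lemma and closedness of the $\mathbb Z_i$. Thus a minimizer exists.

*Part (iii).* Let $(U,Y)$ be optimal. Its projections onto $\mathcal P_d$ satisfy (a)–(c) and have cost at most $J^\star\le J_d$. They converge to $(U,Y)$ in $\mathcal L^2$, hence in probability. They are therefore $t_d$-solutions for some $t_d\to0$.

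Conversely, a limit of $t_d$-solutions is a causal trajectory, and by (ii) its cost is at most $\lim J_d=J^\star$. Convergence in probability gives $\mathbb P[\mathrm{dist}(Z_i,\mathbb Z_i)>\gamma]\le\varepsilon_i$ for every $\gamma>0$. Letting $\gamma\downarrow0$ proves feasibility.

*Part (iv).* Collect the upper bounds, the negated lower bounds and the risk levels in a vector $\theta$. Allowing empty boxes and arbitrary real levels, the optimal value is a coordinatewise nonincreasing function of $\theta$ with values in $[0,\infty]$. It is therefore Lebesgue measurable. Tightening replaces $\theta$ by $\theta-t\mathbf 1$.

On each line parallel to $\mathbf 1$ the value is monotone. It thus has a finite derivative at almost every point where it is finite, and the problem is calm at these points. By monotonicity, calmness can be tested along $t=2^{-j}$, so the exceptional set is measurable. Fubini's theorem shows that it is null. ∎

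### E. Proof of Theorem 2

*Part (i).* Take Example 1 with $n=1$ and $a=1$. Let $U_1=p(S)$ be feasible, with $\deg p\le d$ and gap $\gamma\doteq J-J^\star$. We may assume $\gamma\le\delta_d$.

Let $\nu$ be an integer at least as large as the shape parameters. Define $F(\theta)\doteq\omega(\theta)\,p(\chi(\theta))$ as follows.

| Law | $\chi(\theta)$ | $\omega(\theta)$ | Domain |
|---|---|---|---|
| Normal | $\theta$ | $e^{-\theta^2/2}$ | $\mathbb R$ |
| Gamma | $\theta^2/2$ | $\theta^\nu e^{-\theta^2/2}$ | $\mathbb R$ |
| Beta | $\cos\theta$ | $\sin^\nu\theta$ | $\mathbb R/2\pi\mathbb Z$ |

In each case $\omega$ is bounded, and $\int\varphi(\chi(\theta))\,\omega(\theta)^2d\theta\lesssim\mathbb E\varphi(S)$ for all $\varphi\ge0$. By (4) and (5), there is a constant $c_3$ with

$$\int(|F|-c_3)_+^2\,d\theta\lesssim\gamma\le\delta_d.\tag{11}$$

We use two classical inequalities. Bernstein's inequality states that $\|F'\|_\infty\le m\|F\|_\infty$ for trigonometric polynomials of degree $m$. The inequality of Milne [23] (see also Freud [24]) states that $\|F'\|_\infty\lesssim\sqrt m\,\|F\|_\infty$ when $F=qe^{-\theta^2/2}$ and $q$ is a polynomial of degree at most $m$. In all three cases they give $\|F'\|_\infty\lesssim\|F\|_\infty/\delta_d$.

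Thus $|F|\ge\|F\|_\infty/2$ on an interval of length $\gtrsim\delta_d$, and (11) forces $\|F\|_\infty\lesssim1$. Near a preimage of $b$, neither $\omega$ nor $\chi'$ vanishes. Consequently $|p'|\lesssim1/\delta_d$ on a fixed neighborhood of $b$.

The function $u^\star$ jumps by $b-y_+$ at $b$. Hence $p(b)$ differs from one of its one-sided limits by at least $(b-y_+)/2$. It follows that $|p-u^\star|\ge(b-y_+)/4$ on an adjacent interval of length $\gtrsim\delta_d$. The density is bounded below there, so (4) and (5) give $\gamma\gtrsim\delta_d$.

*Part (ii).* Take Example 1 with standard normal $\xi_1\in\mathbb R^n$ and parameters $\|a\|=1$, $b\in[-1,1]$. Put

$$y_+=b-1,\quad y_-=b-2,\quad b_*=x=2,\quad\bar b=3,\quad\mathbb U=[-6,6],\quad\varepsilon_u=\tfrac12,\quad b_1=\tfrac32.$$

All constants in Example 1 are uniform over this family. There are $\binom{d+n}n$ basis functions of $\xi_1$ in $\mathcal P_d$. The upper bound therefore follows from Theorem 1(ii) and Remark 1.

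For the lower bound, restrict all functions to the Euclidean unit ball $\mathbb D$, with Lebesgue measure. On $\mathbb D$ the optimal input is $-f_{a,b}$, where

$$f_{a,b}(z)\doteq(a^\top z-b+1)\,\mathbf 1[a^\top z\ge b].$$

Let $\mathcal V$ be the restriction of the given subspace. By (4) and (5), the gap is $\gtrsim\mathrm{dist}_{L^2(\mathbb D)}(f_{a,b},\mathcal V)^2$.

Put $r\doteq\lceil(2L+2n+2)^{1/n}\rceil$. Place $r^n$ disjoint translates of a fixed smooth bump, scaled by $1/r$, inside $\mathbb D$. Every $g$ in their span satisfies $\|\nabla g\|_{L^2}\lesssim r\|g\|_{L^2}$. The span contains at least $r^n/2$ orthonormal functions that are orthogonal to $\mathcal V$ and to all affine functions.

For such a $g$, put $H_g(a,b)\doteq\langle g,f_{a,b}\rangle$ for all real $b$. It vanishes for $|b|\ge1$. Let $\mathcal R(a,b)$ be the integral of $g$ over the hyperplane $a^\top z=b$. Then

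$$H_g(a,b)=\int_b^\infty(w-b+1)\mathcal R(a,w)\,dw,\qquad\partial_b^2H_g=\mathcal R-\partial_b\mathcal R.$$

The Fourier transform of $\mathcal R$ in $b$ is $\sigma\mapsto\hat g(\sigma a)$. Hence $|\hat H_g(a,\sigma)|\ge|\hat g(\sigma a)|/|\sigma|$. Plancherel's identity and polar coordinates give

$$\int_{\|a\|=1}\int_{-1}^1H_g^2\,db\,da\gtrsim\int_{\mathbb R^n}|\hat g(\omega)|^2\|\omega\|^{-n-1}d\omega\gtrsim r^{-n-1}.$$

The last step is Jensen's inequality, applied with $\int|\hat g|^2\|\omega\|^2d\omega\lesssim r^2$.

By Bessel's inequality, $\mathrm{dist}(f_{a,b},\mathcal V)^2\ge\sum_gH_g(a,b)^2$. The average of this quantity over the family is therefore $\gtrsim r^n\cdot r^{-n-1}\gtrsim L^{-1/n}$, and some instance attains at least the average. ∎
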